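# Held-out margins as a proxy for linear separability: testing halfspaces under every log-concave distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning a halfspace in $\mathbb R^d$ takes order $d$ labeled examples. Testing whether the labels come from a halfspace is known to take only about $\sqrt d$ when the features are rotation invariant, and nearly $d$ when they are arbitrary. We determine the answer for log-concave features. For every log-concave distribution and every fixed $\varepsilon\le1/4$, the number of random labeled examples needed is $\Theta(\sqrt d)$. Our test uses $O(\sqrt d/\varepsilon^2)+\mathrm{poly}(\log d/\varepsilon)$ labels, and a nearly linear number of unlabeled points can replace knowledge of the distribution. Its main statistic is the held-out margin of a classifier that is barely better than chance. A second procedure runs gradient descent on such classifiers and takes polynomial time for fixed $\varepsilon$. It also covers the Boolean cube, and it estimates the Bayes error of a logistic model from $O_\varepsilon(\sqrt d)$ labels without Gaussian assumptions. Finally, when an isotropic log-concave distribution is unknown and unlabeled points are counted too, $O_\varepsilon(d^{1-c(\varepsilon)})$ examples suffice, and $c(\varepsilon)$ must tend to zero with $\varepsilon$.

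## 1. Introduction

An analyst with few labels and many features may wish to know whether a linear classifier can fit the data, long before there are enough labels to train one. Kim, Ramdas, Singh and Wasserman (2021) give a reason for hope. They show that a mean-difference classifier whose accuracy tends to one half still yields a rate-optimal two-sample test when it is scored on held-out data. The noise in the held-out score is governed by the Frobenius norm of a covariance matrix, whereas the error of the classifier itself is governed by the trace.

That test detects whether the labels carry any linear signal. Deciding whether a linear rule explains *all* of the signal is harder, because the score of a perfect rule depends on the shape of the distribution in an unknown direction. Existing testers based on random examples avoid this difficulty by assuming that all directions look alike. This paper asks: "*without rotational symmetry, can linear separability still be tested from $\sqrt d$ labels?*"

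### 1.1 Practical motivation

Labels often require an experiment or an expert, while unlabeled feature vectors are plentiful. A pilot study that tests separability can indicate whether a full labeling effort is worthwhile. Symmetry is a poor assumption for such a study: it fails even for independent uniform features. Log-concavity is the usual replacement in the theory of learning halfspaces, and it includes the uniform distribution on every convex body.

### 1.2 Overview of the main results

Our first group of results settles the dependence on dimension.

- **An optimal test (Theorem 5.2 and Proposition 3.1).** For every log-concave distribution, $O(\sqrt d/\varepsilon^2)+\mathrm{poly}(\log d/\varepsilon)$ labeled examples suffice, and $\Omega(\sqrt d)$ are necessary.
- **A structure theorem (Theorem 4.1).** The vectors that measure how a log-concave law violates Gaussian integration by parts have polylogarithmic metric entropy. This takes the place of symmetry.

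The second group concerns computation and unlabeled data.

- **Polynomial time (Theorems 6.1 and 7.1).** For fixed accuracy and subexponential features, the risk of population-level regularized logistic regression can be estimated efficiently from $O(\sqrt d)$ labels and polynomially many unlabeled points. The same procedure gives efficient tests and estimates of the Bayes error.
- **The cost of an unknown distribution (Theorems 3.2 and 7.1).** Counting all examples, the complexity for unknown isotropic log-concave features is sublinear, with an exponent that tends to one as $\varepsilon\to0$.

### 1.3 Interpreting the results

Two messages emerge. First, the square-root saving in labels does not depend on symmetry. Second, without symmetry it does depend on knowing the feature distribution or having many unlabeled points.

The results have limits. The test of Theorem 5.2 has polynomial dependence on $1/\varepsilon$, but uses exhaustive search. For the efficient procedure we do not quantify how the constants, or the exponent of the running time, depend on $\varepsilon$. Our $\sqrt d$ lower bound concerns random labeled examples, not adaptively chosen ones.

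### 1.4 Related work

Matulef, O'Donnell, Rubinfeld and Servedio (2010) test halfspaces under the Gaussian distribution and the uniform distribution on the Boolean cube with $\mathrm{poly}(1/\varepsilon)$ membership queries. The idea of recognizing a halfspace from the length of $\mathbb E[YX]$ is theirs. Chen et al. (2025) study a relative-error version of the query problem.

The closest results use random examples. Balcan, Blais, Blum and Yang (2012) prove that $\widetilde\Theta(\sqrt d)$ examples are necessary and sufficient for Gaussian features. Harms (2019) obtains $\widetilde O(\sqrt d\,\varepsilon^{-7})$ for unknown rotation-invariant distributions. For arbitrary distributions, $\widetilde\Omega(d)$ are needed (Blais, Ferreira Pinto and Harms, 2021), even with queries (Chen and Patel, 2022). To our knowledge, no $o(d)$ bound on labels was available for general log-concave distributions, even known ones.

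Kong and Valiant (2018) estimate learnability from sublinear samples. Their classification results assume Gaussian features and a logistic model. They handle unknown covariance by combining polynomial approximation with unbiased estimation, and Section 6 carries that device through a nonlinear iteration.

The central limit theorem of Klartag (2007) describes most directions of a log-concave law, whereas a tester must handle every direction. Our structure theorem builds on the transport estimate and Stein kernels of Mikulincer and Shenfeld (2024). Measuring a function by the entropy of its gradients follows Chatterjee and Dembo (2016) and Eldan (2018).

**Paper outline.** Section 2 defines the problem and Section 3 gives lower bounds. Sections 4 and 5 present the structure theorem and the optimal test. Sections 6 and 7 treat efficient procedures. Proofs and open problems are in the supplement.

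**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. A law is *log-concave* if it has a log-concave density, and *isotropic* if it has mean zero and identity covariance. We assume $d\ge3$ and $\varepsilon\le1/2$. Constants $C,c>0$ may change between lines and are universal unless stated otherwise.

## 2. Background

### 2.1 Testing halfspaces

Let $(X,Y)\in\mathbb R^d\times\{\pm1\}$, with $X\sim P$. A halfspace is a function $f(x)=\mathrm{sign}(\langle v,x\rangle-\theta)$, constants included. Put
$$\mathrm{err}^*=\inf_f\Pr(f(X)\ne Y).$$
An *$\varepsilon$-tester* receives independent copies of $(X,Y)$, and possibly further copies of $X$. With probability at least $2/3$, it must accept if $Y=f(X)$ for some halfspace $f$, and reject if $\mathrm{err}^*\ge\varepsilon$. Our upper bounds allow random labels. Our lower bounds hold even when $Y$ is a function of $X$.

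### 2.2 The held-out margin

Let $m=\mathbb EY$ and $\mu=\mathbb E[YX]$. For balanced classes, $\mu$ is half the difference of the class means. Split $2n$ examples into halves, and let $\hat\mu_1,\hat\mu_2$ be the two averages of $YX$. Then
$$T=\langle\hat\mu_1,\hat\mu_2\rangle$$
is the average margin of the classifier $\mathrm{sign}\langle\hat\mu_1,\cdot\rangle$ on the held-out half. It is the unthresholded version of the statistic of Kim et al., and a split version of that of Bai and Saranadasa (1996).

For independent vectors $V,V'$ with means $w,w'$ and covariances $S,S'$,
$$\mathrm{Var}\langle V,V'\rangle=w'^\top Sw'+w^\top S'w+\mathrm{tr}(SS').\tag{2.1}$$
Hence, if $\mathbb EXX^\top\preceq CI$,
$$\mathbb ET=\|\mu\|^2,\qquad \mathrm{Var}\,T\le C(1/n+d/n^2).\tag{2.2}$$
For $n$ a large multiple of $\sqrt d$, the statistic $T$ is accurate although $\|\hat\mu_1-\mu\|$ may be of order $d^{1/4}$.

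### 2.3 Logistic loss

Let $\psi(z)=\log(e^z+e^{-z})$. Then $\psi'=\tanh$, $0\le\psi''\le1$ and $|\psi'''|\le1$. For $y=\pm1$,
$$\psi(z)-yz=\log(1+e^{-2yz})\ge(\log2)\,\mathbb I[yz\le0].\tag{2.3}$$
The expected loss of an affine function depends on the labels only through $(m,\mu)$.

## 3. Lower bounds for testing halfspaces

We first record the benchmark. The argument extends the Gaussian one of Balcan et al. (2012).

**Proposition 3.1.** *For every log-concave $P$ on $\mathbb R^d$, a $1/4$-tester needs at least $c\sqrt d$ labeled examples, even if it knows $P$.*

Under rotation invariance, $\widetilde O(\sqrt d)$ examples suffice without knowledge of $P$. The next result shows that this fails for log-concave laws.

**Theorem 3.2.** *For every $\alpha>0$ there is $\varepsilon>0$ such that, for all large $d$, an $\varepsilon$-tester valid for all isotropic log-concave laws needs at least $d^{1-\alpha}$ examples, labeled and unlabeled together.*

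The proofs are in Appendices C.2 and C.3.

## 4. The non-Gaussian part of a log-concave law

A standard Gaussian vector satisfies $\mathbb E[X\varphi(\langle w,X\rangle)]=w\,\mathbb E\varphi'(\langle w,X\rangle)$. This is why $\mu$ is parallel to the normal of a Gaussian halfspace. For other laws the identity has a remainder, which can be of constant size. We show that the remainders form a small set.

**Theorem 4.1.** *There is $\sigma=\sigma(d)\in[1,C(\log d)^C]$ with the following property. Let $X$ be isotropic, log-concave and compactly supported, and let $L\ge1$. There is a symmetric set $\mathcal D_L$ in the ball of radius $\sigma$ such that:*

*(a) If $\varphi\in C^2(\mathbb R)$, $|\varphi'|\le1$ and $\|w\|\,|\varphi''|\le L$, then*
$$\mathbb E[X\varphi(\langle w,X\rangle)]-w\,\mathbb E\varphi'(\langle w,X\rangle)\in\|w\|\,\mathcal D_L .$$

*(b) For $0<\delta\le1$, the set $\mathcal D_L$ contains a Euclidean $\delta$-net $U$ with*
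$$\log|U|\le C\sigma^2(L^2+\log d)/\delta^2 .$$

The proof is in Appendix C.4. We will use the seminorm
$$|\xi|_L=\sup_{u\in\mathcal D_L}\langle\xi,u\rangle .$$
By (b), polylogarithmically many labels determine the inner products of $\mu$ with a whole net of $\mathcal D_L$.

## 5. An optimal test for every log-concave distribution

Fix
$$\gamma=\varepsilon/200,\qquad L=\gamma^{-5},\qquad\delta=L^{-3}/5 .$$
For a reference law $Q$ and a halfspace $f$, write $m_f=\mathbb E_Qf(X)$ and $\mu_f=\mathbb E_Q[f(X)X]$. The next proposition says that a pair $(m,\mu)$ which imitates a halfspace in a few statistics is itself explained by a linear rule. It does not require $\|\mu-\mu_f\|$ to be small.

**Proposition 5.1.** *Let $Q$ be isotropic, log-concave and compactly supported. Suppose $m\in\mathbb R$, $\mu\in\mathbb R^d$ and a halfspace $f$ satisfy*
$$\big|\|\mu\|^2-\|\mu_f\|^2\big|\le\gamma^2,\qquad|m-m_f|\le L^{-3},\qquad|\mu-\mu_f|_L\le L^{-3}.$$
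*Then either $|m|\ge1-13\gamma$, or there are $w',b$ with $\|w'\|\le L$ and*
$$\mathbb E_Q\psi(\langle w',X\rangle+b)-\langle\mu,w'\rangle-mb\le92\gamma .$$

This suggests the following test. Let $\zeta=c\delta/\sigma$ for a small constant $c$.

1. Draw $Cd/\zeta^4$ unlabeled points. Choose a compactly supported log-concave $Q$ within $\zeta^2/2$ of their empirical law on every intersection of two halfspaces. Reject if there is none.
2. Change coordinates so that $Q$ is isotropic. Let $U$ be the $\delta$-net of Theorem 4.1 for $Q$.
3. From $2n$ labeled examples compute $T$, $\hat\mu_1$ and the average label $\hat m$.
4. Accept if and only if some halfspace $f$ satisfies
$$\big|T-\|\mu_f\|^2\big|\le\gamma^2/2,\qquad|\hat m-m_f|\le\delta,\qquad\max_{u\in U}|\langle\hat\mu_1-\mu_f,u\rangle|\le\delta .$$

**Theorem 5.2.** *With*
$$n=C\sqrt d/\varepsilon^2+C(\log d/\varepsilon)^C,$$
*this procedure is an $\varepsilon$-tester for every log-concave $P$, of arbitrary mean and covariance. It uses at most $Cd(\log d/\varepsilon)^C$ unlabeled points, which can be simulated when $P$ is known.*

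The proofs are in Appendices C.5 and C.6. With Proposition 3.1, this gives $\Theta(\sqrt d)$ for each log-concave law and each fixed $\varepsilon\le1/4$. The held-out margin is the only statistic that needs more than polylogarithmically many labels.

## 6. Polynomial time: gradient descent with near-chance classifiers

### 6.1 Assumptions

In this section the first coordinate of $X$ equals one, so intercepts need no separate notation. Log-concavity is not assumed. For a constant $K$, consider:

- **(A1)** *Subexponential marginals:* $\mathbb E\exp(|\langle u,X\rangle|/K)\le2$ for all unit $u$.
- **(A2)** *Anticoncentration:* $\Pr(|\langle u,X\rangle|\le t)\le K\sqrt t$ for all unit $u$ and $t>0$.

Let $R(w)=\mathbb E\psi(\langle w,X\rangle)-\langle\mu,w\rangle$ be the logistic risk, and let $w_\lambda$ minimize $R(w)+\lambda\|w\|^2/2$.

### 6.2 Estimating the risk without learning the minimizer

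By (2.1), an unbiased estimate of a weight vector is useful on held-out data once its covariance is small in Frobenius norm. We show that this property survives a polynomial gradient step, provided each power of the weight vector is replaced by a product of independently trained copies.

**Theorem 6.1.** *Fix $K,\lambda,\varepsilon>0$ and a 1-Lipschitz function $\varphi$. There are $C,k,c>0$, depending only on these, such that under (A1), for arbitrary labels, $R(w_\lambda)$ and $\mathbb E\varphi(\langle w_\lambda,X\rangle)$ can be estimated within $\varepsilon$ with probability $0.9$ from either*

*(a) $C\sqrt d$ labeled and $Cd^{k}$ unlabeled examples, or*

*(b) $Cd^{1-c}$ labeled examples alone.*

*The number of arithmetic operations is at most $Cd$ times the number of examples.*

The proof is in Appendix C.7.

## 7. Extension to Bayes errors, the cube and quadratic thresholds

By a *logistic model* we mean that $\mathbb E[Y\mid X]$ is the hyperbolic tangent of an affine function, whose coefficients may be arbitrarily large. In that model $\mathrm{err}^*$ is the Bayes error.

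**Theorem 7.1.** *Under (A1) and (A2), either budget in Theorem 6.1, with constants depending on $K$ and $\varepsilon$, suffices to $\varepsilon$-test halfspaces. It also suffices to estimate the Bayes error of a logistic model within $\varepsilon$, with probability $2/3$. Moreover, for fixed $\varepsilon$, the following hold in time polynomial in $d$.*

1. *For unknown log-concave $P$, both tasks take $O_\varepsilon(\sqrt d)$ labels and polynomially many unlabeled points.*
2. *For unknown isotropic log-concave $P$, both take $O_\varepsilon(d^{1-c(\varepsilon)})$ examples in total, where $c(\varepsilon)>0$.*
3. *Under the uniform law on $\{\pm1\}^d$, halfspaces can be $\varepsilon$-tested from $O_\varepsilon(\sqrt d)$ examples.*
4. *Under $N(0,I_d)$, signs of quadratic polynomials can be $\varepsilon$-tested from $O_\varepsilon(d)$ examples.*

The proof is in Appendix C.8. The class in item 4 has VC dimension of order $d^2$.

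## 8. Conclusion

A classifier that is barely better than chance can reveal whether a nearly perfect one exists. For log-concave features, its held-out margin and a family of cheap linear statistics suffice, at the optimal cost of order $\sqrt d$ labels. Products of independent held-out margins achieve the same order in polynomial time and reach beyond log-concavity.

---

# Supplementary material

## A. Outline

Appendix B lists open problems. Appendix C states the published results that we use and then proves our claims in order.

## B. Open problems

- Can $\mathrm{poly}(1/\varepsilon)\sqrt d$ labels be combined with polynomial running time?
- What is the best exponent $c(\varepsilon)$ in Theorem 7.1?
- Does item 4 extend to higher degrees? Cubic polynomials of Gaussians violate (A1), so our approximation argument does not apply.

## C. Technical proofs

### C.1 Supporting lemmas

Besides the VC and Bernstein inequalities, we use the following published facts. Here $G$ is a standard Gaussian vector.

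- **(F1)** Marginals of log-concave laws are log-concave. An isotropic log-concave density on $\mathbb R$ is at most one (Lovász and Vempala, 2007).
- **(F2)** If a real variable $W$ is log-concave and $\Pr(|W|\le s)\ge3/4$, then $\Pr(|W|>ts)\le Ce^{-ct}$ for $t>0$ (Borell, 1974).
- **(F3)** If $X$ is log-concave and $p$ is a polynomial of degree at most two with $\mathbb Ep(X)^2=1$, then $\Pr(|p(X)|\le t)\le C\sqrt t$ (Carbery and Wright, 2001).
- **(F4)** Isotropic log-concave $X$ satisfies $\Pr(\|X\|\le c\sqrt d)\le e^{-c\sqrt d}$ (Paouris, 2012).
- **(F5)** Every compactly supported isotropic log-concave law is the law of a Malliavin differentiable map $F$ on Wiener space with $\mathbb E\|DF\|^4\le C(\log d)^C$. The norm is the operator norm from the Cameron–Martin space to $\mathbb R^d$ (Mikulincer and Shenfeld, 2024).
- **(F6)** If $d\times d$ matrices satisfy $\|\sum_l A_lA_l^\top\|,\|\sum_l A_l^\top A_l\|\le\sigma^2$, then $\mathbb E\|\sum_l G_lA_l\|\le\sigma\sqrt{2\log 2d}$ (Tropp, 2015).
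- **(F7)** A bounded set $E$ contains a Euclidean $\delta$-net of log-size at most $C(\mathbb E\sup_{u\in E}\langle G,u\rangle/\delta)^2$. For any seminorm $|\cdot|$, the Euclidean unit ball is covered by $\exp(C(\mathbb E|G|/\delta)^2)$ sets of $|\cdot|$-diameter at most $\delta$. These are the Sudakov and dual Sudakov inequalities (Ledoux and Talagrand, 1991, Section 3.3).
- **(F8)** For each $\eta>0$ there is $\kappa>0$, independent of $d$, with the following property. If $X$ is uniform on $\{\pm1\}^d$, $f$ is a halfspace, $|g|\le1$, and $\|\mathbb E[(f(X)-g(X))(1,X)]\|\le\kappa$, then $\mathbb E|f-g|\le\eta$ (O'Donnell and Servedio, 2011).

**Lemma C.1.** *Let $X,X'$ be independent copies of a vector satisfying the inequality in (A1). For $p\ge2$ and any matrix $B$, both $\|BX\|$ and $X^\top BX'$ have $L^p$ norm at most $C_{K,p}\|B\|_F$.*

*Proof.* We have $\|\langle u,X\rangle\|_p\le C_{K,p}\|u\|$. For the first claim, apply the triangle inequality in $L^{p/2}$ to $\|BX\|^2=\sum_i\langle B_i,X\rangle^2$, where the $B_i$ are the rows. For the second, condition on $X'$ and use the first. ∎

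**Lemma C.2.** *For Lipschitz $\varphi$ and $a,\eta>0$, some polynomial $p$ satisfies $|\varphi(z)-p(z)|\le\eta e^{a|z|}$ on $\mathbb R$.*

*Proof.* This is classical. Suppose a finite signed measure $\nu$ annihilates every $z^je^{-a|z|}$. The Fourier transform of $e^{-a|z|}\nu$ is analytic in a strip and all its derivatives vanish at zero, so $\nu=0$. By Hahn–Banach, these functions span a dense subspace of $C_0(\mathbb R)$. That space contains $\varphi(z)e^{-a|z|}$. ∎

### C.2 Proof of Proposition 3.1

By affine invariance, assume $P$ is isotropic. Let $n\le c_1\sqrt d$.

First label by $\mathrm{sign}\langle G,x\rangle$. Given the features, the labels are the signs of a $N(0,\Gamma)$ vector, where $\Gamma_{ij}=\langle X_i,X_j\rangle/(\|X_i\|\|X_j\|)$. For $i\ne j$ we have $\mathbb E\langle X_i,X_j\rangle^2=d$. So (F4) and Markov's inequality give $\|\Gamma-I\|_F\le0.1$ with probability $0.95$, if $c_1$ is small.

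On that event, $\mathrm{KL}(N(0,\Gamma)\,\|\,N(0,I))\le\|\Gamma-I\|_F^2/2$. By Pinsker's inequality, the whole sample is within $0.1$ in total variation of a sample with independent fair labels.

Next partition $\mathbb R^d$ into $M$ cells of equal mass, and label each cell by an independent fair sign. This sample is within $n^2/M$ of the one with fair labels. Halfspaces have a finite $1/8$-net for the disagreement probability. As $M\to\infty$, the error of each member of the net tends to $1/2$ in probability. Hence $\mathrm{err}^*\ge1/4$ with probability tending to one.

A tester would separate the two constructions with advantage $1/3-o(1)$, although their distance is at most $0.1+o(1)$. ∎

### C.3 Proof of Theorem 3.2

We use the hidden-direction construction of Diakonikolas, Kane and Stewart (2017). Both hypotheses reveal some information about the direction, so we compare them one example at a time.

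**Part 1. Construction.** Fix an integer $k\ge\max(2,4/\alpha)$. Let $\phi$ be the standard normal density and $J=[1,1+s]$, with $s$ small. Put $h(z)=-\mathrm{sign}(z)$ if $|z|\in J$, and $h(z)=\mathrm{sign}(z)$ otherwise. Choose a smooth $u$, supported in $(2,3)$, such that for $0\le j\le k$,
$$\int z^ju\phi=\begin{cases}0,&j\text{ even},\\ 2\int_Jz^j\phi,&j\text{ odd}.\end{cases}$$
These functionals of $u$ are linearly independent, so we may take $\|u\|_{C^2}\le C_ks$. For small $s$, we have $|u|\le1/2$, and $\phi(z)(1+u(|z|))$ is an isotropic log-concave density.

Let $P_\circ$ be the law of a standard Gaussian vector with an independent fair label. For a unit vector $v$, define two laws by their densities $a_i(\langle v,x\rangle,y)$ relative to $P_\circ$:
$$a_0(z,y)=1+y\,\mathrm{sign}(z),\qquad a_1(z,y)=(1+yh(z))(1+u(|z|)).$$
Both densities lie in $[0,3]$, and both feature laws are isotropic and log-concave. Under $a_0$ the labels form a halfspace.

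Under $a_1$, the labels on $(0,1)$, $J$ and $(1+s,\infty)$ are $+,-,+$. A halfspace is monotone on each line parallel to $v$, so on that line it errs throughout one of these intervals. Hence $\mathrm{err}^*\ge cs=:\varepsilon$.

By symmetry and the choice of $u$, the two laws agree on $\mathbb E\langle v,X\rangle^j$ and $\mathbb E[Y\langle v,X\rangle^j]$ for $j\le k$. Thus $b=a_1-a_0$ has no Hermite components of degree at most $k$, for either $y$. It follows that
$$\big|\mathbb E_{P_\circ}[b(\langle v,X\rangle,Y)\,b(\langle v',X\rangle,Y)]\big|\le9|\langle v,v'\rangle|^{k+1}.\tag{C.1}$$

**Part 2. Comparison.** Draw $v$ uniformly, and switch the $n$ examples from $a_0$ to $a_1$ one at a time. At a given switch, let $\mathcal Z$ denote the other examples. Let $v'$ be drawn from the posterior of $v$ given $\mathcal Z$, conditionally independently of $v$. By Cauchy–Schwarz and (C.1), the switch costs total variation
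$$\tfrac12\mathbb E\big\|\mathbb E[b(\langle v,\cdot\rangle,\cdot)\mid\mathcal Z]\big\|_{L^1(P_\circ)}\le\tfrac32\big(\mathbb E|\langle v,v'\rangle|^{k+1}\big)^{1/2}.$$

The pair $(v,\mathcal Z)$ has density at most $3^n$ relative to the product of the uniform law and $P_\circ^{n-1}$. Under that product law, $v$ is independent of any vector generated from $\mathcal Z$. Therefore
$$\Pr(|\langle v,v'\rangle|>t)\le2\cdot3^ne^{-dt^2/2},$$
which gives $\mathbb E|\langle v,v'\rangle|^{k+1}\le C_k(n/d)^{(k+1)/2}$.

The total distance is at most $C_kn(n/d)^{(k+1)/4}$. This tends to zero when $n\le d^{1-\alpha}$. Withholding labels cannot increase it. ∎

### C.4 Proof of Theorem 4.1

**Part 1. A Stein matrix.** Realize $X$ as the map $F$ in (F5). With $O_t$ the Ornstein–Uhlenbeck semigroup, put
$$\tau=\Big(\int_0^\infty e^{-t}O_t(DF)\,dt\Big)(DF)^* .$$
The Gaussian covariance identity (Nourdin and Peccati, 2012, Section 2.9) and the chain rule give
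$$\mathbb E[Xg(X)]=\mathbb E[\tau\nabla g(X)],\qquad g\in C^1.\tag{C.2}$$
No growth condition is needed because $X$ is bounded.

Jensen's inequality and Cauchy–Schwarz give $\mathbb E\|\tau\|^2\le\mathbb E\|DF\|^4$. The Gaussian Poincaré inequality, (F2) and Lemma C.1 give
$$\mathrm{Var}(X^\top AX)\le\mathbb E\big[\|DF\|^2\|(A+A^\top)X\|^2\big]\le C(\mathbb E\|DF\|^4)^{1/2}\|A\|_F^2 .$$
We may therefore choose $\sigma=C(\log d)^C$ so that
$$\mathbb E(1+\|\tau\|)^2\le\sigma^2,\qquad\mathrm{Var}(X^\top AX)\le\sigma^2\|A\|_F^2.\tag{C.3}$$

Let $\mathcal H$ be the class of $C^1$ functions with $|h|\le1$ and $\|\nabla h\|\le L$. Define
$$M(h)=\mathbb E[(\tau-I)h(X)],\qquad\mathcal D_L=\{M(h)v:h\in\mathcal H,\ \|v\|\le1\}.$$
This set is symmetric and lies in the ball of radius $\sigma$. By (C.2), the remainder in (a) equals $M(h)w$ with $h=\varphi'(\langle w,\cdot\rangle)\in\mathcal H$. This proves (a).

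**Part 2. Covering the matrices.** Let $(e_l)$ be an orthonormal basis for the span in $L^2$ of the entries of $\tau-I$. Write $\tau-I=\sum_le_lA_l$ with deterministic matrices $A_l$. Then
$$\sum_lA_lA_l^\top=\mathbb E(\tau-I)(\tau-I)^\top\preceq\sigma^2I,$$
and likewise for the other order.

Also $M(h)=\sum_lz_lA_l$, where $z_l=\mathbb E[e_lh(X)]$ and $\|z\|\le1$ by Bessel's inequality. Apply (F6) and the dual Sudakov inequality to $z\mapsto\|\sum_lz_lA_l\|$. Choose one representative from each covering set that contains the coefficient vector of some $h\in\mathcal H$. We obtain $h_1,\dots,h_N\in\mathcal H$ with $\log N\le C\sigma^2\log d/\delta^2$, such that every $M(h)$ is within $\delta/2$ of some $M(h_i)$ in operator norm.

**Part 3. Covering each image.** Apply (C.2) to $g(x)=x_jh(x)$ for each $j$. This gives
$$M(h)=\mathbb E[(XX^\top-I)h(X)]-\mathbb E[(\tau\nabla h(X))X^\top].$$
The first term has Frobenius norm at most $\sigma$, by duality and (C.3). The coordinates of $X$ are orthonormal in $L^2$, so Bessel's inequality bounds the Frobenius norm of the second by $(\mathbb E\|\tau\nabla h\|^2)^{1/2}\le\sigma L$. Consequently
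$$\mathbb E\sup_{\|v\|\le1}\langle G,M(h_i)v\rangle\le\|M(h_i)\|_F\le2\sigma L .$$
By Sudakov's inequality, each ellipsoid $\{M(h_i)v:\|v\|\le1\}$ contains a $\delta/2$-net of log-size at most $C\sigma^2L^2/\delta^2$. The union of these nets proves (b). ∎

### C.5 Proof of Proposition 5.1

Here $X\sim Q$, and $Z$ is an independent standard normal variable. We need two lemmas.

**Lemma C.3.** *If $\|w\|,\|w'\|\le L$ and $\|w'\|^2\le\|w\|^2+1$, then*
$$\mathbb E\psi(\langle w',X\rangle+b)\le\mathbb E\psi(\langle w,X\rangle+b+Z)+L|w'-w|_L .$$

*Proof.* Put $\Delta=w'-w$, $w_t=w+t\Delta$ and $r(t)=\|w\|^2+1-\|w_t\|^2$. Convexity gives $r(t)\ge1-t$ on $[0,1]$. Let $S_t=\langle w_t,X\rangle+b+\sqrt{r(t)}Z$. Since $r'(t)=-2\langle\Delta,w_t\rangle$, Gaussian integration by parts gives, for $t<1$,
$$\frac d{dt}\mathbb E\psi(S_t)=\big\langle\Delta,\ \mathbb E[X\psi'(S_t)]-w_t\mathbb E\psi''(S_t)\big\rangle .$$
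Apply Theorem 4.1(a) to $\varphi(z)=\mathbb E\psi'(z+b+\sqrt{r(t)}Z)$ and $w_t$. It bounds the derivative by $L|\Delta|_L$. Finally, $\mathbb E\psi(S_1)\ge\mathbb E\psi(\langle w',X\rangle+b)$ by Jensen's inequality. ∎

**Lemma C.4.** *Let $W$ have an isotropic log-concave density $q$ on $\mathbb R$. Put $\rho=q(\theta)$, and suppose $p=\min\{\Pr(W\le\theta),\Pr(W\ge\theta)\}>0$. Then:*

*(i) $q(\theta+z)\le\rho e^{\rho|z|/p}$ for all $z$;*

*(ii) for $s\le0.1$, we have $q\ge\rho/2$ on $[\theta-s,\theta]$ or on $[\theta,\theta+s]$.*

*Proof.* The point $\theta$ is interior to the support, so $\rho>0$.

For (i), take $z>0$ by symmetry, and suppose $q(\theta+z)=\rho e^{\beta z}$ with $\beta>0$. Log-concavity gives $q(\theta-y)\le\rho e^{-\beta y}$ for $y>0$. Hence $p\le\rho/\beta$.

If (ii) fails, then both values $q(\theta\pm s)$ are below $\rho/2$. So $q(\theta+z)\le\rho2^{-|z|/s}$ for $|z|\ge s$. Since $q\le1$, the total mass is at most $2s+s/\log2<1$, a contradiction. ∎

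Now write $f=\mathrm{sign}(\langle v,\cdot\rangle-\theta)$ with $\|v\|=1$, and let $W=\langle v,X\rangle$. Define $p,\rho$ as above. If $f$ is constant or $p<6\gamma$, then $|m_f|\ge1-12\gamma$ and the first alternative holds. So assume $p\ge6\gamma$. Chebyshev's inequality gives $|\theta|\le\gamma^{-1/2}$. Put $\xi=\mu-\mu_f$. Since $\|\mu_f\|\le1$, we have $\|\xi\|\le3$.

**Part 1. Decomposing $\mu_f$.** Let $g=\tanh(L(W-\theta))$ and $a=L\,\mathbb E\psi''(L(W-\theta))$. Lemma C.4(ii) with $s=1/L$ gives
$$a\ge(\rho/2)\tanh1\ge\rho/3 .$$
Theorem 4.1(a), applied to $\varphi(z)=L^{-1}\tanh(L(z-\theta))$, gives $\mathbb E[Xg]-av\in L\mathcal D_L$. Isotropy and $q\le1$ give
$$\|\mu_f-\mathbb E[Xg]\|\le\|f(X)-g\|_2\le\Big(\int4e^{-4L|z|}dz\Big)^{1/2}=\sqrt{2/L}.$$
Thus $\kappa=\langle\xi,\mu_f-av\rangle$ satisfies
$$|\kappa|\le L^{-2}+3\sqrt{2/L}\le\gamma^2 .$$

**Part 2. A direction for $\mu$.** Put $v'=v+\xi/a$ and $e=\|\mu\|^2-\|\mu_f\|^2$. Expanding gives
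$$a^2(\|v'\|^2-1)=e-2\kappa,\qquad a\big(\langle\mu,v'\rangle-\langle\mu_f,v\rangle\big)=e-\kappa .$$
Let $B=\rho/(6\gamma)$, and set $w=Bv$, $w'=Bv'$ and $b=-B\theta$. Since $B/a\le1/(2\gamma)$ and $|e|\le\gamma^2$,
$$\|w'\|^2\le\|w\|^2+\tfrac34,\qquad\langle\mu,w'\rangle\ge\langle\mu_f,w\rangle-\gamma,\qquad L|w'-w|_L\le\gamma .$$
As $\rho\le1$, we also have $\|w\|,\|w'\|\le L$ and $|(m-m_f)b|\le\gamma$.

Now $\langle\mu_f,w\rangle+m_fb=B\,\mathbb E|W-\theta|$. So Lemma C.3 yields
$$\mathbb E\psi(\langle w',X\rangle+b)-\langle\mu,w'\rangle-mb\le\mathbb E\big[\psi(B(W-\theta)+Z)-B|W-\theta|\big]+3\gamma .$$

**Part 3. The remaining loss.** For real $z$, the symmetry of $\psi$ and the bound $\psi(y)-y\le e^{-2y}$ give
$$\mathbb E\psi(z+Z)-|z|\le e^{2-2|z|}.$$
Since $\rho/p\le B$, Lemma C.4(i) bounds the expectation on the right in Part 2 by
$$e^2\rho\int e^{-2B|z|}e^{B|z|}dz=\frac{2e^2\rho}B=12e^2\gamma<89\gamma .$$
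This proves the proposition. ∎

### C.6 Proof of Theorem 5.2

**Part 1. The reference law.** Intersections of two halfspaces have VC dimension $O(d)$. With probability $0.9$, the empirical law is within $\zeta^2/4$ of $P$ on all of them. Assume this event.

A suitable $Q$ then exists, for instance $P$ conditioned on a large ball. The choice can be made measurable by searching a countable family that is dense in total variation. The chosen $Q$ is within $\zeta^2$ of $P$ on all intersections of two halfspaces.

Work in coordinates where $Q$ is isotropic. For unit $u$, both laws give $\{|\langle u,X\rangle|\le3\}$ probability at least $3/4$. By (F2), both have marginal tails at most $Ce^{-ct}$. So for any halfspace region $H$, including the whole space, the probabilities of $H\cap\{\langle u,X\rangle>t\}$ differ by at most $\min(\zeta^2,Ce^{-ct})$ for $t>0$. Integrating over $t$, for $u$ and for $-u$, gives
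$$\|\mathbb E_P[fX]-\mu_f\|+|\mathbb E_Pf-m_f|\le C\zeta\tag{C.4}$$
for every halfspace $f$. Since $\psi$ is 1-Lipschitz, it also gives
$$|\mathbb E_P\psi(\langle w,X\rangle+b)-\mathbb E_Q\psi(\langle w,X\rangle+b)|\le C\zeta\|w\|.\tag{C.5}$$

**Part 2. The labeled statistics.** Let $m,\mu$ be the true moments in these coordinates. Apply (2.2) to $T$. Apply Bernstein's inequality and a union bound to the linear statistics, recalling that $\|u\|\le\sigma$ on $U$. With conditional probability $0.9$,
$$\big|T-\|\mu\|^2\big|\le\gamma^2/4,\qquad|\hat m-m|\le\delta/2,\qquad\max_{u\in U}|\langle\hat\mu_1-\mu,u\rangle|\le\delta/2,$$
provided that
$$n\ge C\big(\sqrt d/\gamma^2+\gamma^{-4}+\sigma^2\delta^{-2}\log(2|U|)\big).$$
Theorem 4.1(b) shows that the stated $n$ suffices. Assume this event too. The two events hold together with probability at least $0.8$.

**Part 3. Correctness.** If $Y=f(X)$, then (C.4) and the choice of $\zeta$ show that $f$ passes step 4.

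Conversely, suppose some $f$ passes. Then $|\|\mu\|^2-\|\mu_f\|^2|\le\gamma^2$, so $\|\mu-\mu_f\|\le3$. Also $|m-m_f|\le3\delta/2$. Since $U$ is a $\delta$-net,
$$|\mu-\mu_f|_L\le3\delta/2+3\delta\le L^{-3}.$$
So Proposition 5.1 applies. In its first case, a constant classifier has error at most $7\gamma$. In its second case, (C.5) shows that $\langle w',\cdot\rangle+b$ has true logistic risk at most $93\gamma$. By (2.3), its classification error is at most $135\gamma$. In both cases $\mathrm{err}^*<\varepsilon$. ∎

### C.7 Proof of Theorem 6.1

Constants in this proof may depend on $K,\lambda,\varepsilon,\varphi$, but not on $d$ or the batch sizes. The following lemma carries the argument.

**Lemma C.5.** *Let $V_1,\dots,V_j$ be i.i.d. with mean $w$ and covariance $S$, where $\|w\|\le r$ and $\|S\|_F\le1$. Put $\nu=1+\mathrm{tr}\,S$. For independent unlabeled points $X_1,\dots,X_N$ satisfying (A1), let*
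$$\Gamma_j=\frac1N\sum_{l=1}^NX_l\prod_{i=1}^j\langle X_l,V_i\rangle .$$
*Then $\mathbb E\Gamma_j=\mathbb E[X\langle w,X\rangle^j]$ and, with $C=C(K,j,r)$,*
$$\|\mathrm{Cov}\,\Gamma_j\|_F\le C\big(\|S\|_F+\sqrt d\,\nu^j/N\big),\qquad\mathrm{tr}\,\mathrm{Cov}\,\Gamma_j\le C(1+d/N)\nu^j .$$

*Proof.* Independence gives the mean. Split the covariance by conditioning on $V=(V_1,\dots,V_j)$. Hölder's inequality gives
$$\mathbb E\,\mathrm{Cov}(\Gamma_j\mid V)\preceq\frac CN(\mathbb E\|V_1\|^2)^jI\preceq\frac{C\nu^j}NI .$$

For $\bar\Gamma=\mathbb E[\Gamma_j\mid V]$, Hölder's inequality also gives $\|\bar\Gamma\|\le C\prod_i\|V_i\|$. Hence $\mathrm{tr}\,\mathrm{Cov}\,\bar\Gamma\le C\nu^j$.

For $\|A\|_F=1$ and independent copies $X,X'$,
$$\langle A,\mathrm{Cov}\,\bar\Gamma\rangle=\mathbb E\Big[X^\top AX'\Big\{(X^\top ww^\top X'+X^\top SX')^j-(X^\top ww^\top X')^j\Big\}\Big].$$
Every term in the expansion contains a factor $X^\top SX'$. Hölder's inequality and Lemma C.1 bound the sum by $C\|S\|_F$. Adding the two parts of the covariance completes the proof. ∎

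**Part 1. A polynomial iteration.** By (A1), $\mathbb EXX^\top\preceq\Lambda I$ with $\Lambda=2K^2$. Comparison with $w=0$ gives $\|w_\lambda\|\le r_0:=\sqrt{2/\lambda}$. With step size $\eta=1/(\lambda+\Lambda)$, a gradient step on the regularized risk contracts distances by the factor $1-\eta\lambda$.

Fix a small $\beta\le\lambda/\sqrt\Lambda$. By Lemma C.2 and (A1), there are polynomials approximating $\tanh$, $\psi$ and $\varphi$ within $\beta$ in $L^2$ at the argument $\langle w,X\rangle$, for all $\|w\|\le2r_0+1$. These polynomials do not depend on $d$ or $P$. Let $k\ge1$ bound their degrees, and let $\sum_ja_jz^j$ be the first of them. Set $w_0=0$ and
$$w_{t+1}=(1-\eta\lambda)w_t+\eta\mu-\eta\sum_{j=0}^ka_j\mathbb E[X\langle w_t,X\rangle^j].$$
While $\|w_t\|\le2r_0+1$, the gradient error is at most $\sqrt\Lambda\beta$. By induction,
$$\|w_t-w_\lambda\|\le(1-\eta\lambda)^tr_0+\sqrt\Lambda\beta/\lambda,$$
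so the iterates stay in that ball.

Both targets are Lipschitz functions of the weight vector. Hence we can fix $\beta$ and a number of steps $t_*$ such that their polynomial versions at $w_{t_*}$ are within $\varepsilon/2$ of the targets.

**Part 2. Unbiased iterates.** Put $\hat w_0=0$. To generate $\hat w_{t+1}$, draw independent copies $V_1,\dots,V_k$ of $\hat w_t$, a fresh average $\hat\mu$ of $YX$ over $n$ labeled examples, and $N$ fresh unlabeled points. Return
$$\hat w_{t+1}=(1-\eta\lambda)V_1+\eta\hat\mu-\eta\sum_{j=0}^ka_j\Gamma_j .$$
Then $\mathbb E\hat w_t=w_t$.

Let $s_t=\|\mathrm{Cov}\,\hat w_t\|_F$ and $\nu_t=1+\mathrm{tr}\,\mathrm{Cov}\,\hat w_t$. The covariance of a sum of $\ell$ vectors is at most $\ell$ times the sum of their covariances, and $\mathrm{Cov}\,\hat\mu\preceq\Lambda I/n$. So, whenever $s_t\le1$, Lemma C.5 gives
$$s_{t+1}\le C(s_t+e_t),\qquad\nu_{t+1}\le C(1+d/n+d/N)\nu_t^k,$$
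where $e_t=\sqrt d/n+\sqrt d\,\nu_t^k/N$. Let $A$ be a large constant, and round batch sizes up.

- For (a), take $n=A\sqrt d$ and $N=Ad^{(k+1)/2}$. If $s_t\le1$, then $\nu_t\le2\sqrt d$, so $e_t\le C/A$.
- For (b), take $n=N=Ad^{1-c}$ with $c=\frac12(k+1)^{-t_*-1}$. Obtain the unlabeled points by discarding labels. The trace recursion gives $\nu_t\le Cd^{c(k+1)^t}$, so again $e_t\le C/A$ for $t\le t_*$.

In either case, induction gives $s_t\le C/A\le1$ for all $t\le t_*$, once $A$ is large.

**Part 3. The estimates.** Form $\Gamma_0,\dots,\Gamma_k$ once more, from independent copies of $\hat w_{t_*}$. The first coordinate of $X$ is one, so the first coordinate of $\Gamma_j$ is unbiased for $\mathbb E\langle w_{t_*},X\rangle^j$. Its variance is at most $C/A$ by Lemma C.5.

With a fresh $\hat\mu$, the held-out margin $\langle\hat\mu,\hat w_{t_*}\rangle$ is unbiased for $\langle\mu,w_{t_*}\rangle$. Its variance is at most $C/A$ by (2.1).

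The two polynomial targets are fixed linear combinations of these means. For large $A$, Chebyshev's inequality gives accuracy $\varepsilon/2$ for both with probability $0.9$. The recursion uses a constant number of batches, and each example costs $O(d)$ operations. ∎

### C.8 Proof of Theorem 7.1

Put $g=\tanh\langle w_\lambda,X\rangle$ and $E_\lambda=\mathbb E(1-|g|)/2$. Theorem 6.1 estimates $E_\lambda$ to any fixed accuracy. Stationarity of $w_\lambda$ gives
$$\mathbb E[(Y-g)X]=\lambda w_\lambda,\qquad\|\lambda w_\lambda\|\le\sqrt{2\lambda}.\tag{C.6}$$

**Part 1. Arbitrary labels.** Let $H$ be the binary entropy in nats. Direct calculation gives $\psi(z)-z\tanh z=H((1-|\tanh z|)/2)$. By (2.3), (C.6) and Jensen's inequality,
$$(\log2)\,\mathrm{err}^*\le R(w_\lambda)=\mathbb EH\Big(\frac{1-|g|}2\Big)-\lambda\|w_\lambda\|^2\le H(E_\lambda).$$
Define $\varepsilon'\in(0,1/2)$ by $H(\varepsilon')=\varepsilon\log2$. Then $\mathrm{err}^*\ge\varepsilon$ implies $E_\lambda\ge\varepsilon'$.

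**Part 2. Halfspaces and logistic models.** Let $g^*=\mathbb E[Y\mid X]$. In both models, $\mathrm{err}^*=\mathbb E(1-|g^*|)/2$.

If $g^*=\mathrm{sign}\langle u,X\rangle$, normalize $u$ to unit length. If $g^*=\tanh\langle\beta,X\rangle$, let $u$ be the unit vector along $\beta-w_\lambda$, or any unit vector if this difference is zero. In either case $(g^*-g)\langle u,X\rangle\ge0$. So (C.6) gives
$$\mathbb E\big[|g^*-g|\,|\langle u,X\rangle|\big]\le\sqrt{2\lambda}.$$
Splitting at $|\langle u,X\rangle|=\lambda^{1/3}$ and using (A2),
$$|E_\lambda-\mathrm{err}^*|\le\tfrac12\mathbb E|g^*-g|\le(K+1)\lambda^{1/6}.$$
A small $\lambda$ therefore gives the estimate of the Bayes error.

For testing, choose $\lambda$ so that this bound is at most $\varepsilon'/4$. Estimate $E_\lambda$ within $\varepsilon'/4$, and accept if the estimate is at most $\varepsilon'/2$.

**Part 3. The four cases.** Suppose $X$ is log-concave and the second moment matrix of $(1,X)$ has eigenvalues in $[1/2,2]$. Then (F2) and (F3) give (A1) and (A2) for $(1,X)$, with a universal $K$. This proves item 2.

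For item 1, first standardize using the empirical mean and covariance of $N=Cd^2$ unlabeled points. In isotropic coordinates, the empirical second moment matrix $\hat S$ of $(1,X)$ satisfies $\mathbb E\|\hat S-I\|_F^2\le Cd^2/N$ by Lemma C.1. After standardization, the true second moment matrix has the eigenvalues of $\hat S^{-1}$. These lie in $[1/2,2]$ with probability $0.9$.

For item 3, the vector $(1,X)$ satisfies (A1) by Hoeffding's inequality, and unlabeled points can be simulated. Part 1 does not use (A2). In place of Part 2, (C.6) and (F8) give $E_\lambda\le\frac12\mathbb E|f-g|\le\varepsilon'/4$ for small $\lambda$, uniformly in $d$.

For item 4, use as features the $O(d^2)$ orthonormal Hermite polynomials of degree at most two. Gaussian hypercontractivity gives (A1), and (F3) gives (A2). Unlabeled points can again be simulated, so budget (a) requires $O_\varepsilon(d)$ examples. ∎
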